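\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\collapse}{\mathsf{NP}\subseteq\mathsf{P}/\mathrm{poly}}

\title{Hard Demand Queries Amplify to Polynomial Hardness\\ for Universally Truthful Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider any class of valuations that contains the additive valuations and is closed under scaling, relabeling and disjoint union. Suppose that welfare maximization is APX-hard for two players, one from the class and one who values every item at $1$. We prove that for some $\gamma>0$, no universally truthful mechanism running in worst-case polynomial time achieves approximation ratio $k^{-\gamma}$ for $k$ players, unless $\collapse$. Here $k$ may be any sufficiently large constant, or may grow up to the square root of the number of items. The generic amplification theorem of Dughmi, Fu and Kleinberg applies only to VCG-based mechanisms. Ours gives a smaller exponent under a stronger hypothesis, but assumes nothing about the form of the mechanism. It applies, for example, to bounded-degree coverage valuations that are arbitrarily close to additive.

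The proof shows that a truthful mechanism with a good ratio must be able to answer uniform-price demand queries almost exactly. Its main ingredient is a version of the Sauer--Shelah Lemma for sets with prices.
\end{abstract}

\section{Introduction}

For which kinds of valuations can a combinatorial auction be truthful, computationally efficient and approximately optimal at once? For VCG-based mechanisms there is a general answer. Dughmi, Fu and Kleinberg~\cite{DFK09} call a valuation class \emph{regular} if it has a few simple closure properties. They prove that if two-player welfare maximization over a regular class is APX-hard, then no efficient maximal-in-range mechanism for $k$ players improves on the ratio $1/k$ by a constant, unless $\collapse$.

Truthful mechanisms need not be VCG-based, however, and the others can be far better. With $m$ items, randomized posted-price mechanisms lose only a factor $\mathrm{poly}(\log\log m)$ for subadditive players~\cite{AKS21}, and $O(\log\log m)$ for XOS players~\cite{RS26}. These mechanisms need \emph{demand queries}: given item prices, a player must find her most profitable bundle. For many succinct classes this task is itself hard.

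One might hope to avoid the difficulty by replacing item prices with a cleverer menu of bundles and prices. The menu would have to be rich enough to give good welfare, yet easy to optimize over. The known lower bounds for arbitrary truthful auctions rule this out when valuations are black boxes~\cite{Dob11} or contain Boolean circuits~\cite{DV12,DSS15}, because a valuation can then be fitted to the menu bundle by bundle. An ordinary bidding language offers no such freedom.

\subsection{Our contributions}

We show that there is no cleverer menu. Every truthful mechanism with a good ratio offers some player what are, in effect, uniform item prices on a large set of items. It therefore has to answer demand queries at those prices.

The \emph{unit-price demand problem} for a class $\C$ is two-player welfare maximization in which the first player has a valuation $u\in\C$ on $n$ items and the second is additive with value $1$ per item. Thus the goal is to maximize $u(Z)+n-|Z|$ over $Z\subseteq[n]$. By scaling, this captures a demand query at any positive uniform price.

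\begin{theorem}\label{thm:main}
Let $\C$ be a regular class whose unit-price demand problem is APX-hard. There are constants $\gamma>0$ and $k_0$ such that the following holds unless $\collapse$. If $k=k(m)$ satisfies $k_0\le k\le\sqrt m$ for all large $m$, then no universally truthful mechanism for $k$ players with valuations in $\C$ runs in worst-case polynomial time and achieves expected approximation ratio $k^{-\gamma}$.
\end{theorem}

Taking $k=\lfloor\sqrt m\rfloor$ gives hardness $m^{-\Omega(1)}$. Any constant gap in the demand problem is amplified in this way, even when welfare maximization itself is nearly trivial.

\begin{corollary}\label{cor:cover}
For every $\theta>0$ there is a class of explicit coverage valuations, defined by graphs of degree at most three, with the following properties. A polynomial-time algorithm achieves ratio $1/(1+\theta)$ for any number of players. Yet for some $\gamma>0$, no universally truthful mechanism running in worst-case polynomial time achieves ratio $m^{-\gamma}$, unless $\collapse$.
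\end{corollary}

Theorem~\ref{thm:main} does not subsume the theorem of~\cite{DFK09}. We obtain $k^{-\gamma}$ rather than $1/k$, we do not cover their maximal-in-weighted-range mechanisms, and our hypothesis is stronger. Section~\ref{sec:limits} shows that the last difference is necessary: with their hypothesis the theorem would be false. It also gives a near converse for subadditive classes, and shows that ``worst-case'' cannot be replaced by ``expected''.

\subsection{Our techniques}

Once the other reports and the coins are fixed, a truthful mechanism gives a player her most profitable bundle from a menu. A good ratio forces some menu to contain exponentially many bundles of about the same price, and these shatter a large set of items. For a maximal-in-range mechanism, shattering essentially finishes the proof. For a general menu it does not, because the player may ignore the shattering family and buy something cheaper, or something larger.

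We therefore need a shattering family all of whose members compete with the \emph{entire} menu. For a cost function $c$ on sets and an additive valuation $a$, define the \emph{regret} of a set $T$ to be
\[
\max_{T'}\big(a(T')-c(T')\big)-\big(a(T)-c(T)\big).
\]
A family \emph{shatters} $W$ if every subset of $W$ equals $T\cap W$ for some member $T$.

\begin{lemma}[Priced shattering]\label{lem:shatter}
For every $\eps\in(0,1)$ there is an integer $L=O(\eps^{-8})$ such that the following holds for all sufficiently large $m$. Let $c:2^{[m]}\to(0,\infty]$ be monotone, let $s_0\ge m^{1/3}$ be an integer, and let $A\ge1$. Suppose that
\begin{enumerate}
\item[(a)] $c(T)\ge\max(|T|,s_0)$ for every $T$, and
\item[(b)] at least $(21A)^{Ls_0}$ sets of size $s_0$ have cost at most $As_0$.
\end{enumerate}
Then there are a set $W$ of at least $m^{1/5}$ items, a number $q>0$, and an additive valuation $a$ with value $q$ on each item of $W$, such that the sets of regret at most $\eps q|W|$ shatter $W$. The item values of $a$ are multiples of $1/m$ in $[0,m]$.
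\end{lemma}

A player who values the items outside $W$ according to $a$ thus faces, up to a small error, a price of $q$ for each item of $W$. Placing a hard instance on $W$ then requires only a disjoint union.

To prove the lemma, we choose a size and a cost that maximize a combination of entropy per item and items per unit cost. We then draw $a$ at random, with exponential tails. The extremal choice and a first-moment bound show that no set is very profitable. On the other hand, the same random values can be used to sample a set of the chosen size and cost, and this set nearly meets the bound. Letting the sampler branch during a short interval produces exponentially many such sets, which can be told apart on a small ground set. The Sauer--Shelah Lemma completes the argument. The proof is in Appendix~\ref{app:shatter}.

\subsection{History of these results}

Shattering was introduced into mechanism design by Papadimitriou, Schapira and Singer~\cite{PSS08}, and was applied to maximal-in-range auctions in~\cite{DFK09,BDF10}. The notion of a regular class and the goal of a generic amplification theorem come from~\cite{DFK09}.

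The idea of attacking one player's menu is due to Dobzinski~\cite{Dob11}, as is the use of random two-valued additive valuations to find a large menu. Our Lemma~\ref{lem:menu} is a variant of his argument. Dobzinski and Vondr\'ak~\cite{DV12} obtained a tight computational lower bound this way, for submodular valuations whose descriptions contain a circuit that runs the mechanism. They asked for impossibility results for standard bidding languages. Daniely, Schapira and Shahaf~\cite{DSS15} applied the Sauer--Shelah Lemma to menus, again with valuations that depend on the menu's prices.

Bounds of the form $k^{-\gamma}$ are known for truthful-in-expectation mechanisms with general submodular valuations~\cite{DuV11,DV12}. Our proof does not apply to such mechanisms. For coverage valuations they achieve $1-1/e$ in expected polynomial time~\cite{DRY11}. The communication lower bounds of~\cite{AKSW20,Qiu26} concern a different resource, which is not scarce when valuations are succinct.

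The proof of Lemma~\ref{lem:shatter} borrows two tools. One is sampling by a race of exponential clocks, as in the functional representation lemma of Li and El~Gamal~\cite{LE18}. The other is the fact that decreasing conditional entropies must be nearly constant on some interval, as in correlation rounding~\cite{BRS11}.

\section{Preliminaries}

\subsection{Combinatorial Auctions}

There are $m$ items and $k$ players. Player $i$ has a monotone valuation $v_i:2^{[m]}\to\mathbb{R}_{\ge0}$ with $v_i(\emptyset)=0$. An allocation consists of disjoint bundles $S_1,\dots,S_k$, which need not cover the items. Its welfare is $\sum_iv_i(S_i)$, and $\OPT$ is the largest possible welfare. A mechanism achieves ratio $\alpha\le1$ if its expected welfare is at least $\alpha\cdot\OPT$ on every input.

\subsection{Valuation Classes}

If $v_1$ and $v_2$ are defined on disjoint sets $M_1$ and $M_2$, their \emph{disjoint union} is the valuation $S\mapsto v_1(S\cap M_1)+v_2(S\cap M_2)$.

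\begin{definition}[\cite{DFK09}]
A class of monotone normalized valuations is \emph{regular} if it contains the one-item valuation of value $1$ and is closed under nonnegative scaling, relabeling of items, and disjoint union.
\end{definition}

Every regular class contains all additive valuations.

\subsection{Truthfulness and Menus}\label{sec:menus}

A deterministic mechanism is \emph{truthful} if, whatever the others report, reporting her true valuation maximizes a player's value minus payment. A randomized mechanism is \emph{universally truthful} if it is truthful for each setting of its random tape. Deterministic truthful mechanisms are a special case.

Fix the tape and all reports but that of player $i$. Two reports that yield the same bundle $S$ must yield the same payment $p_0(S)$. Call these bundles \emph{attainable}, and define the \emph{menu}
\[
p(T)=\min\{p_0(S):S\supseteq T\text{ attainable}\}-\min\{p_0(S):S\text{ attainable}\},
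\]
where $\min\emptyset=\infty$. Then $p$ is monotone and $p(\emptyset)=0$. By truthfulness and the monotonicity of valuations, the bundle given to a player who reports $v$ maximizes $v(T)-p(T)$ over all $T\subseteq[m]$. This is the taxation principle.

\subsection{Technical Assumptions}

Valuations are given as strings, at least as long as the number of items, from which values can be computed in polynomial time. We assume that regularity is effective: given a list of valuations and rational scalars, one can write down their scaled and relabeled disjoint union in polynomial time. By APX-hard we mean NP-hard to approximate within $1-\eta$ for some constant $\eta>0$. A mechanism runs in \emph{worst-case} polynomial time if one polynomial bounds its running time on every tape. A \emph{non-uniform} algorithm receives polynomially many bits of advice that depend only on the input length.

\section{Amplified Hardness for Universally Truthful Mechanisms}

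We derive Theorem~\ref{thm:main} from the following reduction, which needs the approximation guarantee only on additive inputs.

\begin{theorem}\label{thm:reduction}
For every $\eps\in(0,1)$ there are $\gamma=\Omega(\eps^8)$ and $k_0$ with the following property. Let $\C$ be regular, and let $k_0\le k(m)\le\sqrt m$ for all large $m$. Suppose that a universally truthful mechanism $\A$ for $k(m)$ players with valuations in $\C$ runs in worst-case polynomial time and achieves ratio $k^{-\gamma}$ on additive profiles. Then there is a non-uniform polynomial-time algorithm that, given $u\in\C$ on $n$ items, maximizes $u(Z)-|Z|$ up to additive error $2\eps n$.
\end{theorem}

We first find a menu satisfying the hypotheses of Lemma~\ref{lem:shatter}. We then place copies of $u$ on the shattered set and call $\A$ once.

\subsection{A Rich Menu}

Let $L$ be given by Lemma~\ref{lem:shatter}, and put
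\[
\gamma=\frac1{4L},\qquad \alpha=\frac1{\lceil k^\gamma\rceil},\qquad \delta=\frac\alpha4,\qquad d=\frac mk .
\]

\begin{lemma}\label{lem:menu}
If $k_0$ and $m$ are large enough, there are a player $i$, a tape, and additive reports of the other players with item values in $\{\delta,1+\delta\}$, such that the resulting menu $p$ has the following property. The function $c=(p+6d)/\delta$ satisfies the hypotheses of Lemma~\ref{lem:shatter} with $s_0=\lceil\alpha d/16\rceil$ and $A=768/\alpha^2$.
\end{lemma}

\begin{proof}
For each player $i$, form a set $X_i$ by including every item independently with probability $1/k$, and let $v_i(S)=|S\cap X_i|+\delta|S|$. Then $\E\,\OPT\ge\E|\bigcup_iX_i|\ge m/2$. The bundles $S_i$ chosen by $\A$ are disjoint, so
\[
\E\sum_i\Big(|S_i\cap X_i|-\frac\delta2|S_i|\Big)\ge\frac{\alpha m}2-\frac{3\delta m}2=\frac{\alpha m}8 .
\]
We can therefore fix a player $i$, the tape and the other sets so that $Y=|S_i\cap X_i|-\frac\delta2|S_i|$ has expectation at least $\alpha d/8$ over $X_i$. Since $Y\le kd$, we have $Y\ge\alpha d/16$ with probability at least $\alpha/(16k)\ge1/(32m)$. By the Chernoff bound, $|X_i|>2d$ with probability at most $e^{-\sqrt m/3}$. So with probability at least $m^{-2}$, both $Y\ge\alpha d/16$ and $|X_i|\le2d$.

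On this event $\frac\delta2|S_i|\le|S_i\cap X_i|\le2d$, and hence $v_i(S_i)\le6d$. Comparing $S_i$ with an arbitrary set $T$ gives
\[
\delta|T|-p(T)\le v_i(S_i)-p(S_i)\le6d .
\]
Thus $c(T)\ge|T|$. Also $c(T)\ge6d/\delta\ge s_0$, which proves (a).

Comparing $S_i$ with $\emptyset$ gives $p(S_i)\le6d$, so $c(S_i)\le12d/\delta\le As_0$. On the same event $|S_i\cap X_i|\ge s_0$, so $X_i$ contains a set of size $s_0$ and cost at most $As_0$. A fixed set of this size lies in $X_i$ with probability $k^{-s_0}$. Hence there are at least $m^{-2}k^{s_0}$ such sets.

Now $s_0\ge m/(32k^{1+\gamma})\ge m^{1/3}$ for large $m$, so this number is at least $(k/2)^{s_0}$. Finally $A\le3072k^{2\gamma}$, and therefore $(21A)^L\le64512^L\sqrt k\le k/2$ once $k_0$ is large. This proves (b).
\end{proof}

\subsection{Answering a Demand Query}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Inputs with a bounded number of items are solved by enumeration. Otherwise let $m=n^5$. Take the player $i$, the tape and the reports from Lemma~\ref{lem:menu}, and apply Lemma~\ref{lem:shatter} to $c$ to obtain $W$, $q$ and $a$. None of these depends on $u$. The advice lists them for every $n$ up to the input length, keeping only the polynomially long prefix of the tape that $\A$ can read.

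Since $|W|\ge n$, we can choose $N=\lfloor|W|/n\rfloor\ge|W|/(2n)$ disjoint sets $W_1,\dots,W_N\subseteq W$ of size $n$. Identify each with $[n]$, and let $W_0$ consist of all the remaining items of $[m]$. The valuation
\[
v(T)=\delta\,a(T\cap W_0)+\delta q\sum_{\ell=1}^Nu(T\cap W_\ell)
\]
belongs to $\C$. Run $\A$ with player $i$ reporting $v$, and let $S$ be her bundle.

Write $\phi(Z)=u(Z)-|Z|$, and let $Z^*$ maximize $\phi$. By Section~\ref{sec:menus}, $S$ maximizes
\[
\frac{v(T)}\delta-c(T)=\big(a(T)-c(T)\big)+q\sum_{\ell=1}^N\phi(T\cap W_\ell).
\]
Some set $T^*$ of regret at most $\eps q|W|$ meets each of $W_1,\dots,W_N$ in its copy of $Z^*$. Comparing $S$ with $T^*$ gives
\[
q\sum_{\ell=1}^N\phi(S\cap W_\ell)\ge qN\phi(Z^*)-\eps q|W| .
\]
The algorithm outputs the best of the sets $S\cap W_\ell$. Its $\phi$-value is at least $\phi(Z^*)-\eps|W|/N\ge\phi(Z^*)-2\eps n$.
\end{proof}

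\subsection{Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that the unit-price demand problem is NP-hard to approximate within $1-\eta$, and apply Theorem~\ref{thm:reduction} with $\eps=\eta/3$. The optimum of $u(Z)+n-|Z|$ is at least $n$. A mechanism with ratio $k^{-\gamma}$ would therefore give a non-uniform polynomial-time $(1-2\eps)$-approximation, and so $\collapse$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cover}]
Let $\G_\theta$ consist of the valuations
\[
v(S)=\sum_{j\in S}w_j+\sum_{e\in E:\,e\cap S\ne\emptyset}w_e ,
\]
where $E$ is the edge set of a graph of degree at most three on the items, the weights are nonnegative, and $\sum_{e\ni j}w_e\le\theta w_j$ for every item $j$. These are coverage valuations, and the class is regular. Giving each item $j$ to a player with the largest $w_j$ achieves ratio $1/(1+\theta)$.

Given a cubic graph on $n$ vertices, let $\lambda=\lceil3/\theta\rceil$, $w_j=\lambda/(\lambda+1)$ and $w_e=1/(\lambda+1)$. Then $(\lambda+1)(v(Z)-|Z|)$ is the number of edges meeting $Z$, minus $|Z|$. Adding an endpoint of an uncovered edge does not decrease this quantity. Its maximum is thus $|E|-\tau$, where $\tau\ge n/2$ is the size of a minimum vertex cover. Vertex cover is APX-hard on cubic graphs~\cite{AK00}, and $v(Z)+n-|Z|=O(n)$. So the unit-price demand problem for $\G_\theta$ is APX-hard. Apply Theorem~\ref{thm:main} with $k=\lfloor\sqrt m\rfloor$.
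\end{proof}

\section{The Role of the Hypotheses}\label{sec:limits}

The following near converse to Theorem~\ref{thm:main} is essentially the random single-price mechanism of~\cite{Dob07,BBM08}. We include the proof to make clear which queries it needs.

\begin{proposition}\label{prop:upper}
For subadditive valuations there is a universally truthful mechanism with ratio $\Omega(1/\log m)$. It runs in polynomial time, given value queries and an oracle that maximizes $v_i(S)-x|S|$ over the subsets $S$ of a given set.
\end{proposition}

\begin{proof}
With probability $1/2$, sell all items as one bundle in a second-price auction. Otherwise set aside each player with probability $1/2$, and let $V$ be the largest value $v_i([m])$ among those set aside, or $0$ if there are none. Draw $x$ uniformly from $\{2^{-t}V:1\le t\le\lceil\log_2m\rceil+1\}$. The other players, in order, buy their preferred unsold items at price $x$ each. This is universally truthful.

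Let $(O_i)$ be an optimal allocation, and let $D_i(x)$ be a preferred subset of $O_i$ at price $x$. Subadditivity and the optimality of $D_i(2x)$ give $v_i(T)\ge2x|T|$ for all $T\subseteq D_i(2x)$. So, for a buyer $i$, each item of $D_i(2x)$ contributes $x$ either to the revenue or to a lower bound on her utility. The welfare is thus at least $x\sum|D_i(2x)|$, summed over the buyers.

Let $V^*=\max_iv_i([m])$. The function $x\mapsto\max_{S\subseteq O_i}(v_i(S)-x|S|)$ is convex with slope $-|D_i(x)|$. Hence $v_i(O_i)=\int_0^{V^*}|D_i(x)|\,dx$, and the integrand is nonincreasing. Prices below $V^*/m$ contribute at most $V^*$ to the sum of these integrals. With probability $1/2$ a fixed player of value $V^*$ is set aside, and then $V=V^*$. The posted price therefore yields expected welfare $\Omega((\OPT-2V^*)/\log m)$. The second-price auction yields $V^*$.
\end{proof}

\paragraph{Two-player hardness alone is not enough.}
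Consider the disjoint unions of subadditive valuations on at most six items each. This class is regular and its demand queries are easy, so Proposition~\ref{prop:upper} applies. Yet its two-player problem is APX-hard, as follows.

Given a cubic graph on $n$ vertices, create an item $(j,e,b)$ for every vertex $j$, edge $e\ni j$ and color $b\in\{0,1\}$. For each vertex, player~1 counts her items of each color at that vertex and receives the larger count. For each edge, player~2 receives the number of distinct colors among her items on that edge. An item is worth at most $1$ to player~2, so some optimal allocation gives player~1 exactly the three items of one color at each vertex. The optimum is therefore $3n+|E|$ plus the size of a maximum cut. Max-Cut is APX-hard on cubic graphs~\cite{AK00}.

\paragraph{Expected polynomial time is not enough.}
For the class $\G_\theta$, keep each item independently with probability $1/20$, and run the mechanism of Proposition~\ref{prop:upper} on the kept items. The expected optimum falls by a factor of at most $20$. A demand query can be answered by exhaustive search in each component of the player's graph on the kept items. A vertex lies in at most $(3e)^t$ connected sets of size $t$, so the expected number of subsets examined is at most $m\sum_t(3e)^t(2/20)^t=O(m)$.

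Thus $\G_\theta$ has a universally truthful mechanism with ratio $\Omega(1/\log m)$ that runs in expected polynomial time. By Corollary~\ref{cor:cover}, even the ratio $m^{-\gamma}$ is out of reach in worst-case polynomial time, unless $\collapse$.

\appendix

\section{Shattering with Prices}\label{app:shatter}

We prove Lemma~\ref{lem:shatter}. Let $\eps'=\eps/4$ and $\Lambda=\lceil C_0/\eps^2\rceil$, where $C_0$ is a sufficiently large absolute constant. Put
\[
J=\Lambda^2,\qquad B=\lceil e^{\Lambda^3}\rceil,\qquad L=\Lambda^4,\qquad L'=L+1+\ln L .
\]
We assume throughout that $m$ is large in terms of $\Lambda$. Entropies use natural logarithms, and $x^+=\max(x,0)$.

We use the Sauer--Shelah Lemma~\cite{Sau72,She72} in the following form. Let $0<x\le N$. If a family of subsets of a ground set of size at most $N$ shatters no set of size greater than $x$, then it has at most $(eN/x)^x$ members.

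\subsection{An Extremal Family}

For an integer $t\ge1$ and a real $Q>0$, let $N(t,Q)$ be the number of sets of size $t$ and cost at most $Q$. Among the pairs with $N(t,Q)\ge1$, choose $(s,P)$ to maximize
\[
\Psi(t,Q)=\frac{\ln N(t,Q)}t+L\ln\frac tQ .
\]
The maximum exists because $Q$ may be restricted to the finite values of $c$. Write $g=\frac1s\ln N(s,P)$. Then for all such pairs,
\begin{equation}\label{eq:extremal}
\frac{\ln N(t,Q)}t\le g+L\ln\frac{sQ}{tP}.
\end{equation}
By (b), $\Psi(s,P)\ge\Psi(s_0,As_0)\ge L\ln21\ge3L$. By (a), $P\ge\max(s,s_0)$. Since also $g\le\ln m$, we conclude that
\begin{equation}\label{eq:sizes}
g\ge3L,\qquad 1\le P/s\le m^{1/L},\qquad s\ge s_0m^{-1/L}\ge m^{1/4}.
\end{equation}

Let $\mu$ be the uniform distribution on ordered tuples $(z_1,\dots,z_s)$ of distinct items that form a set of cost at most $P$. Let $\mu_t$ be the conditional distribution of $z_t$ given $z_1,\dots,z_{t-1}$, and let $h_t=H(z_t\mid z_1,\dots,z_{t-1})$. Since $\mu$ is invariant under permutations of the positions, $h_1\ge\dots\ge h_s$. The average of the $h_t$ is
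\[
h=g+\frac{\ln s!}s\ge g+\ln s-1 .
\]

\begin{claim}\label{cl:entropy}
For every $t$, we have $h-L\le h_t\le h+L\ln(s/t)$.
\end{claim}

\begin{proof}
By monotonicity of $c$, the first $t$ items cost at most $P$. Using \eqref{eq:extremal} and $(\ln t!)/t\le(\ln s!)/s$, we get
\[
h_1+\dots+h_t\le\ln\big(t!\,N(t,P)\big)\le t\big(h+L\ln(s/t)\big).
\]
The upper bound follows since the $h_t$ are nonincreasing. Taking $t=s-1$ gives $h_s\ge h-(s-1)L\ln\frac s{s-1}\ge h-L$.
\end{proof}

\subsection{Clocks and Routes}

Divide the positions $1,\dots,s$ into $J$ consecutive blocks of size $\lfloor s/J\rfloor$ or $\lceil s/J\rceil$. Choose a block $I$ uniformly at random. Set $B_t=B$ for $t\in I$, and $B_t=1$ otherwise. A \emph{row} is a pair $(t,b)$ with $b\in[B_t]$. For every row $(t,b)$ and item $j$, draw an independent exponential random variable $E_{t,b,j}$ of mean $1$. We call these variables the \emph{clocks} of $j$.

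Let $w=e^{L-h}$, so that $sw\le e^{L+1-g}$. Define a random additive valuation $f$ by
\[
G_j=\min_{(t,b)}B_tE_{t,b,j},\qquad f_j=\Big(1-\frac1L\Big)\Big(\ln\frac w{G_j}\Big)^+ .
\]
Given $I$, the $G_j$ are independent exponential variables of rate $s$.

A \emph{route} $\rho=(\rho_1,\dots,\rho_s)$ selects one row $(t,\rho_t)$ for each position. It determines a tuple as follows. Given $z_1,\dots,z_{t-1}$, let $z_t$ be the item $j$ in the support of $\mu_t$ that minimizes $E_{t,\rho_t,j}/\mu_t(j)$, and let $\xi_t$ be the minimum value. We call $E_{t,\rho_t,z_t}=\mu_t(z_t)\xi_t$ the \emph{winning clock} at position $t$. For each fixed $I$ and $\rho$, the standard properties of exponential variables give two facts.
\begin{enumerate}
\item[(R1)] The tuple $z$ has distribution $\mu$. The $\xi_t$ are independent exponentials of mean $1$, independent of $z$.
\item[(R2)] Given $z$ and $\xi$, each non-winning clock is an exponential of mean $1$ plus a nonnegative constant.
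\end{enumerate}

From now on $\rho$ is a uniformly random route, independent of the clocks given $I$. By (R1), the pair $(z,\xi)$ is independent of $I$. Define
\[
y_t=\ln\frac w{\mu_t(z_t)\xi_t},\qquad T_\rho=\{z_t:y_t>0\}.
\]
Then $c(T_\rho)\le P$. Since $\E\ln\xi_t\le0$, we have $\E y_t\ge L-h+h_t$. Together with the definition of $f$, this gives
\begin{equation}\label{eq:y}
\E\sum_ty_t\ge sL,\qquad f_{z_t}\ge\Big(1-\frac1L\Big)(y_t-\ln B_t).
\end{equation}

\subsection{Routes Have Small Regret}

We first bound the value of every set in terms of its cost. Let
\[
\beta=\frac{sL}P\,e^{(L'-L)/L}.
\]

\begin{claim}\label{cl:upper}
There is a function $\Xi\ge0$ of $f$, with $\E\,\Xi\le\ln(3m^2)$, such that every nonempty set $T$ on whose items $f$ is positive satisfies
\begin{equation}\label{eq:upper}
f(T)\le\Xi+|T|\Big(L'+L\ln\frac{s\,c(T)}{|T|P}\Big).
\end{equation}
Moreover, $f(T)-\beta c(T)\le\Xi$ for every set $T$.
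\end{claim}

\begin{proof}
The density of $G_j$ is at most $s$, so
\[
\E\big[e^{f_j}\mathbf 1_{f_j>0}\big]\le\int_0^ws\,(w/x)^{1-1/L}\,dx=Lsw\le e^{L'-g}.
\]
List the finite-cost sets of each size in order of nondecreasing cost, and let $\mathrm{rk}(T)$ be the position of $T$ in its list. Then $\mathrm{rk}(T)\le N(|T|,c(T))$. Define
\[
e^{\Xi}=1+\sum_T\frac{\exp\big(f(T)-(L'-g)|T|\big)}{\mathrm{rk}(T)},
\]
where the sum is over the nonempty finite-cost sets on which $f$ is positive. By independence, the expected contribution of $T$ is at most $1/\mathrm{rk}(T)$. Each list has at most $2^m$ members, so $\E e^\Xi\le1+m(m+1)\le3m^2$. Jensen's inequality bounds $\E\,\Xi$. Each term of the sum is at most $e^\Xi$, so
\[
f(T)\le\Xi+(L'-g)|T|+\ln N(|T|,c(T)).
\]
Now \eqref{eq:extremal} gives \eqref{eq:upper}. For sets of infinite cost there is nothing to prove.

For $x>0$, the maximum of $t(L'+L\ln(x/t))$ over $t>0$ is $Lxe^{(L'-L)/L}$. Taking $x=s\,c(T)/P$ shows that the right side of \eqref{eq:upper} is at most $\Xi+\beta c(T)$. For a general set $T$, first delete the items with $f_j=0$. This preserves the value and does not increase the cost.
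\end{proof}

Let $R_\rho\ge0$ be the regret of $T_\rho$ for the valuation $f$ and the cost function $\beta c$.

\begin{claim}\label{cl:regret}
$\E R_\rho\le3\Lambda s$.
\end{claim}

\begin{proof}
Each position lies in $I$ with probability $1/J$, and $(\ln B)/J\le2\Lambda$. Positions omitted from $T_\rho$ have $y_t-\ln B_t\le0$. So \eqref{eq:y} gives
\[
\E f(T_\rho)\ge\Big(1-\frac1L\Big)(sL-2\Lambda s)\ge sL-s-2\Lambda s .
\]
Also $\beta P\le sL+2s(1+\ln L)$, and $\E\,\Xi\le s$ by \eqref{eq:sizes}. By Claim~\ref{cl:upper}, $R_\rho\le\Xi+\beta P-f(T_\rho)$. Hence $\E R_\rho\le(2\Lambda+4+2\ln L)s\le3\Lambda s$.
\end{proof}

\subsection{Routes Can Be Told Apart}

For a position $t$, let $t^\circ$ be the first position of its block. Call $t$ \emph{good} if
\begin{enumerate}
\item[(i)] $y_t\ge L/4$;
\item[(ii)] the winning clock at $t$ is at most $B^2\mu_{t^\circ}(z_t)$; and
\item[(iii)] all other clocks of $z_t$ exceed $w$.
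\end{enumerate}
Condition (i) makes $z_t$ valuable, condition (ii) confines it to a small ground set, and condition (iii) lets us recover its row. Put $r=s/(60J)$.

\begin{claim}\label{cl:good}
With probability at least $1/120$, the block $I$ contains at least $r$ good positions.
\end{claim}

\begin{proof}
\emph{Condition (i).} Let $U$ be the set of items at the positions satisfying (i), and write $|U|=\sigma s$. Since $\ln B\le2L/\Lambda$, \eqref{eq:y} gives $f_{z_t}\ge0.9y_t$ at these positions. The other positions contribute at most $sL/4$ to $\sum_ty_t$. So $\E f(U)\ge0.9\cdot\frac34sL\ge\frac23sL$. On the other hand $c(U)\le P$, so \eqref{eq:upper} gives
\[
f(U)\le\Xi+sL\,\sigma\big(2+\ln(1/\sigma)\big)\le\Xi+3sL\sqrt\sigma .
\]
The final bound is trivial if $U$ is empty. It follows that $\E\sqrt\sigma\ge1/5$, and hence $\E\sigma\ge1/25$.

\emph{Condition (ii).} Let $D_t=\ln\big(\mu_t(z_t)/\mu_{t^\circ}(z_t)\big)$. By permutation invariance, $\mu_{t^\circ}$ is also the distribution of $z_t$ given the items before position $t^\circ$. Therefore $\E D_t=h_{t^\circ}-h_t$. Moreover $\E(-D_t)^+\le\E e^{-D_t}\le1$, so $\E D_t^+\le h_{t^\circ}-h_t+1$. Condition (ii) can fail only if $D_t>\ln B$ or $\xi_t>B$. By Markov's inequality, it fails with probability at most $(h_{t^\circ}-h_t+2)/\Lambda^3$.

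The second block starts at a position $t_2\ge s/J$. Summing over the positions outside the first block, telescoping, and using Claim~\ref{cl:entropy}, we get
\[
\sum_{t\ge t_2}(h_{t^\circ}-h_t)\le\frac{2s}J(h_{t_2}-h_s)\le2s\Lambda^2(1+\ln J).
\]
The first block has at most $2s/J$ positions. So the expected number of positions violating (ii) is $O(s(\ln\Lambda)/\Lambda)$, which is at most $s/300$.

\emph{Condition (iii).} An item has at most $sB$ clocks, and only one clock of $z_t$ is winning. By (R2) and \eqref{eq:sizes}, given $I$, $\rho$, $z$ and $\xi$, condition (iii) fails with probability at most $sBw\le Be^{1-2L}\le1/300$.

Conditions (i) and (ii) depend only on $(z,\xi)$, which is independent of $I$. The expected number of good positions in $I$ is therefore at least
\[
\frac sJ\Big(\frac1{25}-\frac2{300}\Big)=\frac s{30J}=2r .
\]
Since $|I|\le2s/J=120r$, the claim follows.
\end{proof}

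All routes agree before the block $I$. So the distribution $\pi=\mu_{t^\circ}$, for $t\in I$, depends only on $I$ and the clocks at earlier positions. Let $V$ be the set of items $j$ for which there is a row $(t,b)$ with $t\in I$ such that
\[
E_{t,b,j}\le\min\big(we^{-L/4},\,B^2\pi(j)\big)
\]
and all other clocks of $j$ exceed $w$. This row is unique, and we call it the row of $j$. The set $V$ does not depend on the route, and $f_j\ge L/5$ for every $j\in V$. The clocks at positions in $I$ are independent of $\pi$, so $\E|V|\le120r\cdot B\cdot B^2$.

If $z_t\in T_\rho$, then its winning clock is below $w$. If also $z_t\in V$, then its row must be $(t,\rho_t)$. Comparing the definitions, we find that for every route
\begin{equation}\label{eq:trace}
T_\rho\cap V=\{z_t: t\in I\text{ is good}\}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:shatter}}

Consider the event that $I$ contains at least $r$ good positions and that
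\[
R_\rho\le3000\Lambda s,\qquad |V|\le rB^4,\qquad \Xi\le1000\ln(3m^2).
\]
By Claims~\ref{cl:upper}--\ref{cl:good} and Markov's inequality, it has probability at least $\frac1{120}-\frac3{1000}\ge\frac1{250}$. Fix $I$ and the clocks so that the event holds for at least a $1/250$ fraction of the routes. Call these routes \emph{successful}.

\paragraph{Shattering.}
By \eqref{eq:trace}, the trace $T_\rho\cap V$ of a successful route determines at least $r$ coordinates of $\rho$ inside $I$. It is thus shared by at most a $B^{-r}$ fraction of all routes. So the successful routes have at least $B^r/250$ distinct traces. If they shattered no subset of $V$ of size greater than $r/10$, the Sauer--Shelah Lemma would allow only $(10eB^4)^{r/10}\le B^{r/2}$ traces. Hence they shatter a set $V_0\subseteq V$ with $|V_0|\ge r/10$.

\paragraph{Equalizing the values.}
For $i\ge0$, let $\varphi_i=(1+\eps')^iL/5$, and let $W^{(i)}$ be the set of $j\in V_0$ with $\varphi_i\le f_j<\varphi_{i+1}$. These sets partition $V_0$. Since $\sum_i\frac{\eps'}2(1+\eps')^{-i}<1$, some $i$ has $|W^{(i)}|\ge\frac{\eps'}2(1+\eps')^{-i}|V_0|$. Put $W=W^{(i)}$ and $\varphi=\varphi_i$. Then
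\begin{equation}\label{eq:signal}
\varphi|W|\ge\frac{\eps'Lr}{100}=\frac{\eps'\Lambda^2s}{6000}\ge\frac{3000\Lambda s}{\eps'},
\end{equation}
where the last step holds for large $C_0$. So $R_\rho\le\eps'\varphi|W|$ for every successful route.

Let $M_0$ be the union of the sets $T_\rho$ over the successful routes. It contains $W$. Each $j\in M_0$ has $c(\{j\})\le P$, so \eqref{eq:upper} gives $f_j\le\Xi+L'+L\ln s=O(L\ln m)$. In particular $\varphi=O(L\ln m)$. By \eqref{eq:sizes} and \eqref{eq:signal}, $|W|\ge m^{1/5}$.

\paragraph{The valuation.}
Start from the valuation $f/\beta$, and let $q_0=\varphi/\beta$. We have $sL/P\le\beta\le\frac65sL/P$. So by \eqref{eq:sizes}, $q_0\ge1/6$, and every item of $M_0$ has value at most $m$. With respect to the cost function $c$, each successful $T_\rho$ has regret at most $\eps'q_0|W|$.

Now make three changes. Set the values outside $M_0$ to zero, lower the values on $W$ to $q_0$, and round all values down to multiples of $1/m$. Call the result $a$, and let $q\ge\frac34q_0$ be its common value on $W$.

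Lowering values increases the regret of a set by at most the value that this set loses. For a successful $T_\rho$, the three losses are at most $0$, $\eps'q_0|W|$ and $1$, respectively. Its regret under $a$ is therefore at most $3\eps'q_0|W|\le\eps q|W|$. These sets shatter $W$, which completes the proof.\qed

\end{document}
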